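# POINT INDICATORS PROVE THE NO-FREE-LUNCH THEOREM FOR KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridgeless kernel regression obeys a conservation law: the "learnabilities" of the functions in any orthogonal basis sum to the number of training points. The original proof diagonalizes the kernel, builds a transfer matrix and computes its trace. We give a proof with none of these steps, based on what the model predicts at a point when the target is the indicator of that point. It uses only linearity and interpolation, and it shows that the law holds separately at every input. We also give a short rigorous proof of the law's principal application, the formula $\lambda/(\lambda+C)$ for eigenmode learnability. In the random-design model in which that formula was derived, it is correct for every spectrum up to a shift of two training samples.

## 1 Introduction

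A learning rule that generalizes well on some targets must generalize poorly on others. For kernel regression, and hence for infinitely wide networks in the neural tangent kernel regime (Jacot et al., 2018), this tradeoff is an exact identity. Theorem 1 of *Neural Tangent Kernel Eigenvalues Accurately Predict Generalization* (Anonymous, n.d.; hereafter "the source paper") states that $n$ samples supply exactly $n$ units of learnability to any orthogonal basis. In this paper, we show that this theorem amounts to counting the training points.

We make two contributions:

- We prove the theorem at full strength, in a stronger pointwise form, from a single orthogonal expansion (Theorem 1). The proof uses no eigenvalues, matrix factorizations or trace identities.
- We prove the source paper's closed form for learnability, with an explicit error bound, in that paper's random-design model (Theorem 2). The proof consists of an integration by parts and Jensen's inequality. The proof of Theorem 1 does not depend on it.

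### 1.1 Related work

The source paper proves the conservation law in four steps. It applies the spectral theorem to the kernel, rewrites the predictor as a transfer matrix in the eigenbasis, identifies total learnability with the trace of that matrix, and evaluates the trace by cyclicity. Simon et al. (2023) add a version with a ridge, and they explain the law by viewing regression as a projection onto an $n$-dimensional space. Hsu (2025) proves a related identity for best approximation from a subspace and traces the argument to Barron (1993). That identity concerns orthogonal projections, whereas kernel regression is generally oblique in the test inner product.

The trace and projection arguments are the simplest we know of, and both are already short. Even without the eigenbasis, however, each first converts the sum to a trace and then needs a second fact to evaluate it: cyclicity, or the equality of trace and rank for projections. Our proof needs no second fact. In trace language, it works in a basis where each diagonal entry is visibly zero or one.

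Our ingredients are classical. Summing the sensitivities of fitted values to their own labels gives the degrees of freedom of a linear smoother (Hastie & Tibshirani, 1990). The observation that unseen labels cannot influence a learner underlies the no-free-lunch theorems of Schaffer (1994) and Wolpert (1996). Our contribution is to combine the two.

Spectral formulas for learning curves go back to Sollich (1999) and Bordelon et al. (2020). The source paper obtains its learnability formula by assuming that an added eigenmode has negligible effect and that a certain random scalar concentrates. The closest rigorous results we know of are those of Dereziński et al. (2020) and Dereziński & Rebrova (2022), which use rank-one updates and concentration of quadratic forms. Their two-sided bounds allow sub-Gaussian designs but require $\sum_j\lambda_j/\max_j\lambda_j>n$. Theorem 2 covers only the rotation-invariant design, but it needs no condition on the spectrum. Hastie et al. (2022) and Cheng & Montanari (2024) prove formulas for mean-squared error, which we do not treat.

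Our proof of Theorem 2 borrows sign flips and infinitesimal rotations from Appendices F and G of the source paper. Integrating by parts against a test function is the familiar device of Stein (1981). We have not found the particular test functions, or the resulting two-sample bound, in earlier work.

## 2 Theory

### 2.1 A review of kernel regression

We adopt the setting of the source paper. The domain $\mathcal X$ has $M$ points, and the training set $\mathcal D\subseteq\mathcal X$ consists of $n$ distinct points. Given a target $f:\mathcal X\to\mathbb R$, kernel regression returns

$$\hat f(x)=K(x,\mathcal D)\,K(\mathcal D,\mathcal D)^{-1}f(\mathcal D).\tag{1}$$

The source paper takes $K$ positive definite. For Theorem 1 we need only that $K(\mathcal D,\mathcal D)$ be invertible. Two properties can be read from Equation 1:

- **Linearity.** The function $\hat f$ depends linearly on the labels $f(\mathcal D)$.
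- **Interpolation.** The labels are reproduced: $\hat f(\mathcal D)=f(\mathcal D)$.

### 2.2 The figure of merit

Let $\langle g,h\rangle=\frac1M\sum_{x\in\mathcal X}g(x)h(x)$. The $\mathcal D$-learnability and the learnability of a nonzero target are

$$\mathcal L^{(\mathcal D)}(f)=\frac{\langle f,\hat f\rangle}{\langle f,f\rangle}=\sum_{x\in\mathcal X}\frac{f(x)\hat f(x)}{M\langle f,f\rangle},\qquad \mathcal L(f)=\mathbb E_{\mathcal D}\big[\mathcal L^{(\mathcal D)}(f)\big].\tag{2}$$

The expectation may be taken under any distribution on training sets of size $n$.

### 2.3 Exact results

Equation 4 below is the source paper's theorem, and Equation 3 is its pointwise refinement.

**Theorem 1** (No free lunch, point by point). *Let $\mathcal F$ be any orthogonal basis of the functions on $\mathcal X$. For every $x\in\mathcal X$,*

$$\sum_{f\in\mathcal F}\frac{f(x)\hat f(x)}{M\langle f,f\rangle}=\begin{cases}1&x\in\mathcal D,\\0&x\notin\mathcal D.\end{cases}\tag{3}$$

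*Consequently,*

$$\sum_{f\in\mathcal F}\mathcal L(f)=\sum_{f\in\mathcal F}\mathcal L^{(\mathcal D)}(f)=n.\tag{4}$$

The left side of Equation 3 is the prediction at $x$ when the target is the indicator of $x$. A model that has seen $x$ predicts one, and a model that has not has seen only zeros. Appendix A gives the complete proof.

Equation 3 also locates the conserved quantity. Each training point supplies one unit. At each unseen point, agreement with some basis functions is exactly cancelled by disagreement with others.

### 2.4 A closed form for learnability

The source paper goes on to predict how the $n$ units are divided among the kernel's eigenfunctions. Let $\phi_1,\dots,\phi_M$ be orthonormal eigenfunctions with positive eigenvalues $\mathbf\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_M)$. Let $\mathbf\Phi$ be the $M\times n$ matrix of their values on $\mathcal D$. In this basis, Equation 1 multiplies the coefficient vector $\mathbf v$ of the target by

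$$\mathbf T^{(\mathbf\Phi)}=\mathbf\Lambda\mathbf\Phi(\mathbf\Phi^T\mathbf\Lambda\mathbf\Phi)^{-1}\mathbf\Phi^T.$$

The source paper's *random-design model* (its Equation 8) takes $\mathbf\Phi$ uniform among matrices with $\mathbf\Phi^T\mathbf\Phi=M\mathbf I_n$. Only the column span of $\mathbf\Phi$ matters, so independent standard Gaussian entries give the same model. Writing $\mathbf T=\mathbb E_{\mathbf\Phi}[\mathbf T^{(\mathbf\Phi)}]$, learnability in this model is $\mathbf v^T\mathbf T\mathbf v/|\mathbf v|^2$.

For real $s\in(0,M)$, let $C_s$ be the unique positive solution of

$$\sum_{j=1}^M\frac{\lambda_j}{\lambda_j+C_s}=s.\tag{5}$$

The source paper predicts that $\mathbf T_{ii}\approx\mathcal L_i:=\lambda_i/(\lambda_i+C_n)$. Our second result bounds the error in this prediction.

**Theorem 2** (Eigenvalues predict learnability to within two samples). *In the random-design model, for any positive eigenvalues and any $1\le n<M$, the matrix $\mathbf T$ is diagonal. For each $i$ there is a real $n_i\in(0,M)$ such that*

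$$\mathbf T_{ii}=\frac{\lambda_i}{\lambda_i+C_{n_i}},\qquad |n_i-n|\le2.\tag{6}$$

The proof, in Appendix B, rotates mode $i$ into each other mode and sums the resulting identities. The conservation law eliminates the other modes' learnabilities from the sum, and convexity takes the place of a concentration estimate.

**Corollary 1** (Error bounds). *In the setting of Theorem 2, let $r=\sum_j\mathcal L_j(1-\mathcal L_j)$.*

*(a) The total error satisfies $\sum_i|\mathbf T_{ii}-\mathcal L_i|\le4$.*

*(b) If $r>2$, then for every $\mathbf v\ne0$,*

$$1-\frac2r\;\le\;\frac{\mathbf v^T\mathbf T\mathbf v}{\sum_i\mathcal L_iv_i^2}\;\le\;\Big(1-\frac2r\Big)^{-1}.$$

The quantity $r$ measures how many modes are partly learned. When it is large, the closed form has small relative error for every target. We prove Corollary 1 in Appendix C.

## 3 Examples

Three examples mark the scope of these results.

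**Two-point domain.** Let $\mathcal X=\{1,2\}$, $\mathcal D=\{1\}$ and $K=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$. The targets $(1,1)$ and $(1,-1)$ both produce the prediction $(1,2)$. Their $\mathcal D$-learnabilities are $\frac12+1$ and $\frac12-1$. The contributions of the training point sum to one and those of the unseen point cancel, as Equation 3 requires. The example also shows that the bound $\mathcal L^{(\mathcal D)}(f)\in[0,1]$ in the source paper's Lemma 1(d) fails for general targets. Simon et al. (2023) state it only for eigenfunctions, and we do not use that lemma.

**Diagonal kernel.** If $K$ is diagonal, the point indicators are eigenfunctions. Under uniform sampling each has learnability $n/M$, whatever its eigenvalue. Thus the closed form requires an assumption on the design, although the conservation law does not.

**Continuous domains.** The source paper states its theorem for finite $M$ and reaches continuous domains by letting $M\to\infty$. Equation 4 holds at every $M$, so the total remains $n$ in that limit. An arbitrary basis of an infinite-dimensional space is a different matter. For the basis $\{\sin kx\}_{k\ge1}$ of $L^2[0,\pi]$ and $\mathcal D=\{0\}$, every label vanishes and the total is zero. Appendix D gives a sufficient condition for the law on infinite domains, and it also treats a positive ridge.

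## 4 Conclusion

The no-free-lunch theorem for kernel regression holds, point by point, for every linear rule that interpolates its training data. Its proof needs one orthogonal expansion and no spectral theory. Adding rotation invariance gives the eigenvalue formula for learnability to within two samples. We have not addressed the source paper's second-order approximations, and it would be interesting to find an equally short argument for mean-squared error.

## References

Anonymous. Neural tangent kernel eigenvalues accurately predict generalization. Manuscript, n.d.

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

Blake Bordelon, Abdulkadir Canatar, and Cengiz Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. In *International Conference on Machine Learning*, 2020.

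Chen Cheng and Andrea Montanari. Dimension free ridge regression. *The Annals of Statistics*, 52(6), 2024.

Michał Dereziński, Feynman Liang, Zhenyu Liao, and Michael W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *arXiv:2006.10653*, 2020.

Michał Dereziński and Elizaveta Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *arXiv:2208.09585*, 2022.

Trevor Hastie, Andrea Montanari, Saharon Rosset, and Ryan J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics*, 50(2), 2022.

Trevor Hastie and Robert Tibshirani. *Generalized Additive Models*. Chapman & Hall, 1990.

Daniel Hsu. Dimension lower bounds for linear approaches to function approximation. *arXiv:2508.13346*, 2025.

Arthur Jacot, Franck Gabriel, and Clément Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in Neural Information Processing Systems*, 2018.

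Cullen Schaffer. A conservation law for generalization performance. In *International Conference on Machine Learning*, 1994.

James B. Simon, Madeline Dickens, Dhruva Karkada, and Michael R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *Transactions on Machine Learning Research*, 2023. arXiv:2110.03922.

Peter Sollich. Learning curves for Gaussian processes. In *Advances in Neural Information Processing Systems*, 1999.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9(6), 1981.

David H. Wolpert. The lack of a priori distinctions between learning algorithms. *Neural Computation*, 8(7), 1996.

## A Proof of Theorem 1

Fix $x$, and let $\delta_x$ equal one at $x$ and zero elsewhere. Expand $\delta_x$ in the orthogonal basis $\mathcal F$, then use linearity:

$$\delta_x=\sum_{f\in\mathcal F}\frac{f(x)}{M\langle f,f\rangle}\,f,\qquad\text{so}\qquad \widehat{\delta_x}(x)=\sum_{f\in\mathcal F}\frac{f(x)\hat f(x)}{M\langle f,f\rangle}.$$

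If $x\in\mathcal D$, interpolation gives $\widehat{\delta_x}(x)=1$. If $x\notin\mathcal D$, all the labels are zero, so $\widehat{\delta_x}(x)=0$. This is Equation 3. Summing over $x$ and then averaging over $\mathcal D$ gives Equation 4. □

## B Proof of Theorem 2

### B.1 Preliminaries

Negating row $i$ of $\mathbf\Phi$ preserves its distribution and negates $\mathbf T^{(\mathbf\Phi)}_{ij}$ for $j\ne i$. Hence $\mathbf T$ is diagonal.

Fix $i$. Multiplying all eigenvalues by a positive constant changes neither side of Equation 6, so assume $\lambda_i=1$. Put

$$\mathbf G=\mathbf\Phi^T\mathbf\Lambda\mathbf\Phi,\qquad \mathbf Z=\mathbf\Phi\mathbf G^{-1}\mathbf\Phi^T,\qquad t=Z_{ii}=\mathbf T_{ii}^{(\mathbf\Phi)}.$$

The matrix $\mathbf P=\mathbf\Lambda^{1/2}\mathbf Z\mathbf\Lambda^{1/2}$ is the orthogonal projection onto the column span of $\mathbf\Lambda^{1/2}\mathbf\Phi$. Thus $t=P_{ii}\in[0,1]$. The identities $\operatorname{Tr}\mathbf P=n$ (the conservation law) and $(\mathbf P^2)_{ii}=P_{ii}$ read

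$$\sum_j\lambda_jZ_{jj}=n,\qquad \sum_{j\ne i}\lambda_jZ_{ij}^2=t(1-t).\tag{7}$$

We have $t=0$ only if the $i$-th coordinate vector is orthogonal to the column span of $\mathbf\Phi$, and $t=1$ only if it lies in that span. Since $1\le n<M$, both events have probability zero.

Finally, define on $[0,1]$ the functions

$$d_j=d_j(t)=1-t+\lambda_jt>0,\qquad N(t)=\sum_{j=1}^M\frac{\lambda_jt}{d_j}.$$

### B.2 Integration by parts

Write $\boldsymbol\phi_k^T$ for row $k$ of $\mathbf\Phi$, so that $Z_{k\ell}=\boldsymbol\phi_k^T\mathbf G^{-1}\boldsymbol\phi_\ell$. For $j\ne i$, rotate rows $i$ and $j$ through an angle $\theta$. Let a dot denote the derivative at $\theta=0$, oriented so that $\dot{\boldsymbol\phi}_i=\boldsymbol\phi_j$ and $\dot{\boldsymbol\phi}_j=-\boldsymbol\phi_i$. The distribution of $\mathbf\Phi$ is rotation invariant and compactly supported, so $\mathbb E[\dot g]=0$ for every smooth function $g$ on its support.

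We have $\dot{\mathbf G}=(1-\lambda_j)(\boldsymbol\phi_i\boldsymbol\phi_j^T+\boldsymbol\phi_j\boldsymbol\phi_i^T)$, and the derivative of $\mathbf G^{-1}$ is $-\mathbf G^{-1}\dot{\mathbf G}\mathbf G^{-1}$. Therefore

$$\dot t=2d_jZ_{ij},\qquad \dot Z_{ij}=d_jZ_{jj}-t+(\lambda_j-1)Z_{ij}^2.$$

For a polynomial $h$, take $g=h(t)\lambda_jZ_{ij}/d_j$. Then

$$\dot g=2h'(t)\lambda_jZ_{ij}^2+h(t)\left[\lambda_jZ_{jj}-\frac{\lambda_jt}{d_j}-\frac{\lambda_j-1}{d_j}\,\lambda_jZ_{ij}^2\right].$$

Take expectations and sum over $j\ne i$. By Equation 7, the first two terms in brackets sum to $(n-t)-(N(t)-t)=n-N(t)$, and we obtain

$$\mathbb E\big[h(t)(N(t)-n)\big]=\mathbb E\big[2t(1-t)h'(t)-h(t)R\big],\qquad R=\sum_{j\ne i}\frac{\lambda_j-1}{d_j}\,\lambda_jZ_{ij}^2.\tag{8}$$

Since $(\lambda_j-1)t=d_j-1$ and $(1-\lambda_j)(1-t)=d_j-\lambda_j$ are both less than $d_j$, the ratio $(\lambda_j-1)/d_j$ lies between $-1/(1-t)$ and $1/t$. The second part of Equation 7 then gives

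$$-t\le R\le1-t.$$

Choosing $h(t)=t$ and $h(t)=1-t$ in Equation 8 yields

$$\begin{aligned}\mathbb E\big[t(N(t)-n)\big]&=\mathbb E\big[t(2-2t-R)\big]\le2\,\mathbb E[t],\\ \mathbb E\big[(1-t)(n-N(t))\big]&=\mathbb E\big[(1-t)(2t+R)\big]\le2\,\mathbb E[1-t].\end{aligned}\tag{9}$$

### B.3 Convexity

The functions averaged on the left of Equation 9 are

$$\sum_j\frac{\lambda_jt^2}{d_j}-nt\qquad\text{and}\qquad\sum_j\frac{(1-t)^2}{d_j}-(M-n)(1-t).$$

Both are convex on $[0,1]$, because $(t^2/d_j)''=2/d_j^3$ and $((1-t)^2/d_j)''=2\lambda_j^2/d_j^3$. With $p=\mathbb E[t]=\mathbf T_{ii}\in(0,1)$, Jensen's inequality gives

$$p\,(N(p)-n)\le2p,\qquad(1-p)(n-N(p))\le2(1-p).$$

Thus $n_i:=N(p)$ satisfies $|n_i-n|\le2$. Setting $c=(1-p)/p$, we have $n_i=\sum_j\lambda_j/(\lambda_j+c)$. Hence $c=C_{n_i}$ and $p=1/(1+C_{n_i})$, which is Equation 6. □

## C Proof of Corollary 1

**Property (a).** Set $C_s=\infty$ for $s\le0$ and $C_s=0$ for $s\ge M$. Then $C_s$ is nonincreasing in $s$. By Theorem 2, both $\mathbf T_{ii}$ and $\mathcal L_i$ lie in the interval

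$$\left[\frac{\lambda_i}{\lambda_i+C_{n-2}},\ \frac{\lambda_i}{\lambda_i+C_{n+2}}\right].$$

By Equation 5, the lengths of these intervals sum to at most four.

**Property (b).** Write $C=C_n$ and $c=C_{n_i}$. Using $\lambda_j+c\le(\lambda_j+C)\max(c,C)/C$ and $r=\sum_j\lambda_jC/(\lambda_j+C)^2$, we get

$$2\ge|n_i-n|=\sum_j\frac{\lambda_j|C-c|}{(\lambda_j+c)(\lambda_j+C)}\ge r\left(1-\frac{\min(c,C)}{\max(c,C)}\right).$$

So $C/c$ lies between $1-2/r$ and its reciprocal. The ratio $\mathbf T_{ii}/\mathcal L_i=(\lambda_i+C)/(\lambda_i+c)$ lies between $1$ and $C/c$, and therefore obeys the same bounds. Multiplying by $\mathcal L_iv_i^2$ and summing over $i$ completes the proof. □

## D Variants of Theorem 1

**Positive ridge.** Let $K$ be positive semidefinite, and replace $K(\mathcal D,\mathcal D)$ in Equation 1 by $K(\mathcal D,\mathcal D)+\rho\mathbf I_n$ with $\rho>0$. The only change in Appendix A is that, for $x\in\mathcal D$,

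$$\widehat{\delta_x}(x)=1-\rho\big[(K(\mathcal D,\mathcal D)+\rho\mathbf I_n)^{-1}\big]_{xx}<1.$$

For $n\ge1$, total learnability is therefore less than $n$, as stated by Simon et al. (2023).

**Infinite domains.** Let $f_1,f_2,\dots$ be pointwise-defined functions forming an orthogonal basis of $L^2(\mu)$, and suppose $K(\cdot,x)\in L^2(\mu)$ for each $x\in\mathcal D$. Let $S_mg$ be the $m$-th partial sum of the expansion of $g$ in this basis. Linearity gives $\hat f=\sum_{x\in\mathcal D}f(x)\widehat{\delta_x}$, so

$$\sum_{k\le m}\mathcal L^{(\mathcal D)}(f_k)=\sum_{x\in\mathcal D}\big(S_m\widehat{\delta_x}\big)(x).$$

For ridgeless regression, this tends to $n$ whenever, for each $x\in\mathcal D$, the expansion of $\widehat{\delta_x}$ converges at $x$ to its value $\widehat{\delta_x}(x)=1$.
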